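\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Every Regression Estimator Has a Robust Version:\\ The Exact Price of Huber's $\epsilon$-contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

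\begin{document}
\maketitle

\begin{abstract}
We study fixed design regression of a bounded function when the noise is standard Gaussian and each response is an outlier with probability $\epsilon$.
We prove that \emph{every} estimator has a robust version whose mean square error, at \emph{every} regression function, is at most $(1+o(1))(R_\tau+\kappa(\tau)^2\epsilon^2)$.
Here $R_\tau$ is the error of the original estimator at the same function under pure Gaussian noise of any chosen level $\tau>1$.
The $o(1)$ term vanishes as $\epsilon\to0$, uniformly in the sample size, the estimator and the function.
No smoothness is assumed and $\epsilon$ need not be known.
The constant $\kappa(\tau)$ is given explicitly by Hampel's trade-off between variance and gross-error sensitivity, and we show that it is optimal for every $\tau$.
A version with absolute constants holds for all $\epsilon\le1/4$.
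Consequently, on every bounded star-shaped class the minimax risk keeps its exact leading constant whenever $\epsilon^2$ is negligible against the clean risk.
The proof compares the contaminated experiment with a Gaussian one through mutual information.
We also show that black-box robustification needs exponentially many calls to the original estimator.
\end{abstract}

\section{Introduction}

In fixed design regression one observes $y_i=f(x_i)+\xi_i$ at points $x_1,\ldots,x_n$ and estimates $\theta=(f(x_1),\ldots,f(x_n))$.
For Gaussian noise the theory is very precise.
It provides minimax rates, exact constants, and adaptive estimators whose error depends on the particular function being estimated.

Much less is known when the data contain outliers.
In the model of \citet{huber1964}, each response is drawn from an arbitrary distribution with probability $\epsilon$.
\citet{du2018} studied this problem for H\"older and Sobolev functions on a grid.
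They proposed to take medians over small bins and to pass them to a nonparametric estimator of the user's choice.
For kernel and local polynomial estimators they gave bounds of the form
\[
\text{error under contamination}\;\lesssim\;\text{error without contamination}+\epsilon^2 ,
\]
and they stressed that the second term does not depend on the function class.

Their proposal suggests a general principle: robustness can be added to any estimator, at a price unrelated to the estimator or to the function.
We prove this principle for bounded functions and determine the price.

\paragraph{Our contributions:}
Let $R_\tau(\A,\theta)$ be the mean square error of an estimator $\A$ under Gaussian noise of standard deviation $\tau$.
Theorem~\ref{thm:main} shows that for every $\A$, $\tau>1$ and $\delta>0$ there is a single estimator $\A^*$ such that
\begin{equation}\label{eq:intro}
\text{error of $\A^*$ at $\theta$ under contamination}\;\le\;(1+\delta)\left(R_\tau(\A,\theta)+\kappa(\tau)^2\epsilon^2\right)
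\end{equation}
for all $\theta\in[-L,L]^n$ and all $\epsilon\le\epsilon_0(L,\tau,\delta)$.
With $G$ standard normal,
\begin{equation}\label{eq:kappa}
\kappa(\tau)=\frac1{\E(|G|-k)_+},\qquad\text{where $k=k(\tau)>0$ solves}\quad \E\min(G^2,k^2)=\frac1{\tau^2}.
\end{equation}
Theorem~\ref{thm:lower} shows that $\kappa(\tau)$ cannot be lowered, even if $\epsilon$ is known and $R_\tau$ is multiplied by an arbitrarily large constant.
It also shows that at $\tau=1$ no inequality of this form holds with any constants.

Theorem~\ref{thm:all} covers all $\epsilon\le1/4$ with absolute constants.
Corollary~\ref{cor:minimax} gives the consequences for minimax risks.
Our estimators are obtained by convex duality, and we make no claim that they can be computed efficiently.
Theorem~\ref{thm:oracle} shows that no efficient procedure with black-box access to $\A$ can satisfy \eqref{eq:intro}.

\subsection{Related work}

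The closest work is that of \citet{du2018}.
Their two-step method is related to the binned medians that \citet{brown2008} used for heavy-tailed noise.
Both analyses need the regression function to vary slowly across the design.

General function classes are usually handled by robust tests between the points of a net \citep{birge2006,chen2016}, or by depth \citep{gao2020}.
Recently \citet{li2026} treated star-shaped classes under random design.
In the sub-Gaussian case they bound the risk by the clean rate plus $\epsilon^2\log^2(e/\epsilon)$.
Their adversary is stronger than ours, since it sees the sample and may alter the covariates.
Linear models with contaminated responses are studied by \citet{chen2020} and \citet{diakonikolas2026}.
These results give rates up to constants for specified models, whereas \eqref{eq:intro} compares with an arbitrary estimator at each parameter and has sharp constants.
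\citet{passeggeri2022} give a general robustification of a different kind, which preserves asymptotic normality.

For a single location parameter, the trade-off between variance and sensitivity is classical \citep{hampel1974,rieder1994}.
Our lower bound combines the least favorable pair of \citet{huber1965} with random codes.

We borrow several tools from information theory.
These are the relation between information and estimation error in Gaussian noise \citep{guo2005,palomar2006}, its matrix form \citep{reeves2018}, the comparison of product channels one coordinate at a time \citep{korner1977}, and the pinning argument of \citet{montanari2008}.
Replacing a channel by a Gaussian one, and then differentiating with respect to weak side information, is familiar in high-dimensional Bayesian inference \citep{korada2011,reeves2019}.
Here the comparison must hold for all priors, its error must be small relative to a risk that may itself be arbitrarily small, and the side information must be removed at the end.

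\subsection{Model and Risks}

The design plays no role, so we work with $\theta\in[-L,L]^n$, where $L$ is known.
The observations are independent, with
\begin{equation}\label{eq:model}
y_i\sim(1-\epsilon_i)N(\theta_i,1)+\epsilon_iQ_i .
\end{equation}
The levels $\epsilon_i$ and the distributions $Q_i$ are unknown.
The model of \citet{du2018} has all $\epsilon_i$ equal.
We write $|\cdot|$ for the Euclidean norm and $\norm{v}_n^2=|v|^2/n$.
Thus $\norm{\epsilon}_n^2=\epsilon^2$ when all levels equal $\epsilon$.
Error is measured at the design points, because without smoothness the data say nothing about $f$ elsewhere.
The letter $G$ denotes a standard Gaussian vector, with an independent copy for each observation.

\begin{defn}
An estimator is a measurable map $\A:\R^n\to\R^n$.
Its Gaussian risk at noise level $\tau$ is $R_\tau(\A,\theta)=\E\norm{\A(\theta+\tau G)-\theta}_n^2$.
\end{defn}

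\begin{defn}
For $\F\subset[-L,L]^n$, let $M_\epsilon(\F)=\inf_{\A}\sup_{\theta\in\F,\,Q}\E\norm{\A(y)-\theta}_n^2$, where $y$ follows \eqref{eq:model} with all levels equal to $\epsilon$.
\end{defn}

Let $\clip_k(x)=\max(-k,\min(x,k))$ with $k=k(\tau)$.
Let $\psi$ be the multiple of $\clip_k$ for which $\E[G\psi(G)]=1$, and put $\norm\psi_2^2=\E\psi(G)^2$.
Splitting $G=(G-\clip_kG)+\clip_kG$ gives
\begin{equation}\label{eq:hampel}
1=\frac{\norm\psi_\infty}{\kappa(\tau)}+\frac{\norm\psi_2}{\tau},
\qquad\text{that is,}\qquad
\kappa(\tau)=\frac{\tau}{\tau-\norm\psi_2}\,\norm\psi_\infty .
\end{equation}
Also $1\le\norm\psi_2<\tau$ and $\norm\psi_\infty\ge1$.
For any other bounded function with the same normalization, the first equality in \eqref{eq:hampel} becomes ``$\le$''.
So $\kappa(\tau)$ is the best combination of a gross-error sensitivity $\norm\psi_\infty$ and an asymptotic standard deviation $\norm\psi_2$.

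\section{Why Direct Reductions Fall Short}

\paragraph{Example I: Medians over the design.}
Let $\theta=t(1,-1,1,-1,\ldots)$ with $|t|\le L$.
The clean risk is at most $1/n$.
The median of an even number of consecutive clean responses has the same law under $t$ and $-t$.
Any estimator based on such medians therefore has worst-case risk at least $L^2$.
A general reduction cannot pool neighboring design points.

\paragraph{Example II: Truncation of the responses.}
One can truncate the responses outside the range of $f$ and then apply $\A$.
As \citet{du2018} observed, the outliers then cause a bias of order $\epsilon(1+L)$.
A second difficulty is more serious.
Once $n\epsilon^2$ is large, the truncated sample can be nearly singular with respect to the Gaussian law.
A bound on the Gaussian risk of $\A$ then says nothing about its behavior on that sample.

\section{The Robust Version of an Estimator}\label{sec:main}

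We bin the response axis instead of the design.
Cut $[-m,m]$ into intervals of length $1/m$, add the two remaining half-lines, and call the resulting set of bins $\Y$.
Let $W_i$ be the bin containing $y_i$.
Its law is determined by $\omega_i=(\theta_i,\epsilon_i,q_i)$, where $q_i$ is the binned version of $Q_i$ and $\epsilon_i\le\epsilon_0$.

The estimator $\A^*$ will be a function of $W$ that satisfies the desired risk bound at every $\omega=(\omega_1,\ldots,\omega_n)$.
These are convex constraints, and they are feasible if the corresponding bound on the Bayes risk holds for every prior.
All priors below are finitely supported, with arbitrary dependence between coordinates.
Distinct observations are always conditionally independent given $\omega$.
We write
\[
\mmse(g\mid Y)=\E\big|g-\E[g\mid Y]\big|^2,\qquad \Var g=\E|g-\E g|^2,\qquad \cE=\sum_i\E\epsilon_i^2 ,
\]
and $I(\cdot\,;\cdot)$ for mutual information.
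A subscript $S\subset[n]$ restricts a vector to the coordinates in $S$.

Fix $L$, $\tau>1$, and numbers $\sigma>\norm\psi_2$ and $\Gamma>\norm\psi_\infty$.
In the phrase ``$m$ large and $\epsilon_0$ small'', the threshold for $\epsilon_0$ may depend on $m$, and neither threshold depends on $n$ or on the prior.
The first lemma says that $W$ carries nearly the same information as a Gaussian observation of a slightly biased signal, together with some extra data.

\begin{lem}[Gaussian surrogate]\label{lem:surrogate}
Let $0<\eta<\sigma^{-2}$.
For $m$ large and $\epsilon_0$ small there are a real function $b$ and a vector-valued function $T$, not depending on $\eta$, with the following properties.
The bias $b_i=b(\omega_i)$ satisfies $|b_i|\le\Gamma\epsilon_i$.
With
\[
X_i=\theta_i+b_i,\qquad V_i^{\pm}=\left(\sqrt{\sigma^{-2}\pm\eta}\,X_i,\;T(\omega_i)\right)+G,
\]
we have, for every prior, every $S\subset[n]$ and every further observation $O$,
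\[
I(\omega;V_S^-,O)-\eta\Gamma^2\cE\;\le\;I(\omega;W_S,O)\;\le\;I(\omega;V_S^+,O)+\eta\Gamma^2\cE .
\]
\end{lem}

The second lemma gives the cost of a bias in Gaussian noise.
It produces the factor $\tau/(\tau-\norm\psi_2)$ in \eqref{eq:hampel}.

\begin{lem}[Cost of a bias]\label{lem:bias}
Let $\theta,b$ be any functions of $\omega$ with values in $\R^N$.
Let $0<\sigma_1<\tau_1$ and $K\ge(\tau_1/(\tau_1-\sigma_1))^2$.
If $Y$ consists of $\theta+b+\sigma_1G$ and any further observations, then
\[
\mmse(\theta\mid Y)-K\mmse(b\mid Y)\le\mmse(\theta\mid\theta+\tau_1G).
\]
\end{lem}

To turn information into risk we give the statistician a weak extra observation of $\theta$.
This can change the posterior of $\theta$ substantially, since $\theta$ is not identifiable.
The third lemma will show that it barely changes the posterior mean of $X$.

\begin{lem}[Removing side information]\label{lem:pin}
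For every $\zeta>0$ there is a constant $C_\zeta$, depending only on $\zeta,L,\Gamma$, such that the following holds for $m$ large and $\epsilon_0$ small.
For $n=1$, every prior and every further observation $U$,
\[
\mmse(X\mid W)-\mmse(X\mid W,U)\le C_\zeta\,I(U;W)+\zeta\left(\Var\theta+\E\epsilon^2\right).
\]
\end{lem}

These lemmas lead to our main result.

\begin{thm}[Sharp robustification]\label{thm:main}
For every $L>0$, $\tau>1$ and $\delta>0$ there is $\epsilon_0>0$ with the following property.
For every $n$ and every estimator $\A$ there is an estimator $\A^*$ such that, under \eqref{eq:model},
\[
\E\norm{\A^*(y)-\theta}_n^2\le(1+\delta)\left(R_\tau(\A,\theta)+\kappa(\tau)^2\norm\epsilon_n^2\right)
\]
simultaneously for all $\theta\in[-L,L]^n$, all $\epsilon\in[0,\epsilon_0]^n$ and all $Q_1,\ldots,Q_n$.
\end{thm}

\begin{rem}
There is no additive remainder, so the bound is meaningful however small the Gaussian risk is.
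The range $L$ affects the bound only through $\epsilon_0$.
Our proof uses compactness and does not give an explicit value of $\epsilon_0$.
\end{rem}

\begin{rem}
Because the bound holds at each $\theta$, it preserves adaptation.
Suppose $\A_0$ has risk $r(\theta)$ at noise level $1$.
Then $\A(z)=\tau\A_0(z/\tau)$ has $R_\tau(\A,\theta)=\tau^2r(\theta/\tau)$.
Any bound on $r$ that does not increase when the signal is scaled down is therefore inherited, with a factor $(1+\delta)\tau^2$ that can be taken arbitrarily close to $1$.
This covers bounds in terms of a smoothness norm, total variation, sparsity, rank or number of jumps.
\end{rem}

\section{Larger Contamination and Minimax Risks}

If sharp constants are not required, a shorter argument removes the smallness condition on $\epsilon$.

\begin{thm}\label{thm:all}
There is an absolute constant $C$ with the following property.
For every $n$, $L>0$, $\tau\ge C(1+L)$ and every estimator $\A$, there is an estimator $\A^*$ such that
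\[
\E\norm{\A^*(y)-\theta}_n^2\le C\left(R_\tau(\A,\theta)+\norm\epsilon_n^2\right)
\]
for all $\theta\in[-L,L]^n$, all $\epsilon\in[0,1/4]^n$ and all $Q_1,\ldots,Q_n$.
\end{thm}

\begin{rem}
Take independent uniform $\theta_i\in\{\pm L\}$ and $Q_i=N(-\theta_i,1)$.
By Lemma~\ref{lem:overlap} the Bayes risk is at least $2\epsilon L^2$, while the identity estimator has $R_\tau=\tau^2$.
Hence $\tau$ must grow linearly with $L$ in Theorem~\ref{thm:all}, and $\epsilon_0$ must depend on $L$ in Theorem~\ref{thm:main}.
\end{rem}

\begin{cor}\label{cor:minimax}
Let $\F\subset[-L,L]^n$ be star-shaped.
For $\epsilon\le1/4$ and an absolute constant $C$,
\[
M_0(\F)\le M_\epsilon(\F)\le C\left((1+L)^2M_0(\F)+\epsilon^2\right).
\]
Moreover, as $\epsilon\to0$ with $L$ fixed, uniformly in $n$ and $\F$,
\[
M_\epsilon(\F)\le(1+o(1))\inf_{\tau>1}\left\{\tau^2M_0(\F)+\kappa(\tau)^2\epsilon^2\right\}.
\]
In particular, $M_{\epsilon_n}(\F_n)/M_0(\F_n)\to1$ for any sequence of such classes with $\epsilon_n^2=o(M_0(\F_n))$.
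\end{cor}

\begin{rem}
The corollary applies, on any design and in any dimension, to uniformly bounded H\"older, Sobolev, Besov and total variation balls, and to bounded monotone or convex functions.
If $\F$ contains two vectors that differ by $2\epsilon$ in every coordinate, then $M_\epsilon(\F)\ge\epsilon^2$ (see Appendix~\ref{app:oracle}).
The minimax rate for fixed $L$ is then $M_0(\F)+\epsilon^2$.
\end{rem}

\section{Minimax lower bounds}

The constant in Theorem~\ref{thm:main} is optimal along the whole curve.
We set $\kappa(1)=\lim_{\tau\downarrow1}\kappa(\tau)=\infty$.

\begin{thm}\label{thm:lower}
Let $L>0$, $\tau\ge1$ and $0<\kappa'<\kappa(\tau)$.
For every sufficiently small $\epsilon>0$ there are finite classes $\F_n\subset[-L,L]^n$ and estimators $\A_n$ with
\[
\lim_{n\to\infty}\max_{\theta\in\F_n}R_\tau(\A_n,\theta)=0
\qquad\text{and}\qquad
\liminf_{n\to\infty}M_\epsilon(\F_n)\ge(\kappa'\epsilon)^2 .
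\]
\end{thm}

\begin{rem}
The case $\tau=1$ shows that no bound $M_\epsilon(\F)\le C_L(M_0(\F)+\epsilon^2)$ holds for all bounded classes.
So the decoupled rate is false in general unless the clean risk is evaluated at a larger noise level.
For star-shaped classes this distinction disappears by scaling.
\end{rem}

The next result shows that no fast combination of pre-processing and post-processing around an arbitrary $\A$ can replace $\A^*$.

\begin{thm}\label{thm:oracle}
Let $L>0$, $\tau\ge1$ and $0<\epsilon\le\min(L,1)/2$.
There is $c>0$ such that the following holds for large $n$.
For every randomized procedure that sees $y$ and evaluates $\A$ at no more than $e^{cn}$ adaptively chosen points, there are $\A$, $\theta\in[-L,L]^n$ and $Q_1,\ldots,Q_n$ such that $R_\tau(\A,\theta)\le e^{-cn}$ and the procedure has risk at least $L^2\,\prob(G>2L)/8$ at contamination level $\epsilon$.
\end{thm}

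\section{Numerical values}

The function $\kappa$ is continuous and decreasing.
As $\tau\to\infty$ it tends to $\sqrt{\pi/2}$, the gross-error sensitivity of the median.
As $\tau\downarrow1$ it is asymptotic to $\sqrt{2\log(1/(\tau-1))}/(\tau-1)$.
The following values come from \eqref{eq:kappa}.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
clipping level $k$ & $2$ & $1.5$ & $1$ & $0.5$ & $0.1$ & $\to0$\\
\midrule
noise level $\tau$ & $1.04$ & $1.13$ & $1.39$ & $2.32$ & $10.3$ & $\infty$\\
price $\kappa(\tau)$ & $58.9$ & $17.1$ & $6.00$ & $2.53$ & $1.42$ & $1.25$\\
\bottomrule
\end{tabular}
\end{center}

\appendix
\section{Proofs}

Conditioning a finitely supported prior on some observations gives another finitely supported prior, and leaves the remaining channels unchanged.
Inequalities proved for all priors can therefore be applied conditionally.
We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and set $c_0=\Phi(-2L)$.

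\subsection{Useful Lemmas}

\begin{lem}[From priors to parameters]\label{lem:minimax}
Let $Y\sim P_\omega$, where the laws $P_\omega$ are mutually absolutely continuous, and let $B(\omega)\in[0,\infty]$.
If $\mmse(\theta\mid Y)\le\E B(\omega)$ for every prior, then some estimator satisfies $\E_\omega|\A^*(Y)-\theta|^2\le B(\omega)$ for every $\omega$.
\end{lem}

\begin{proof}
Discard the $\omega$ with $B(\omega)=\infty$, and fix $\omega^\circ$ among the rest.
For $t>0$ let $\mathcal C_{\omega,t}\subset L^2(P_{\omega^\circ};\R^n)$ be the set of estimators with risk at most $B(\omega)+t$ at $\omega$.
These sets are convex and, by Fatou's lemma, closed.
Hence they are weakly closed, and $\mathcal C_{\omega^\circ,1}$ is weakly compact.
It suffices to show that $\bigcap_{\omega\in F}\mathcal C_{\omega,t}$ is nonempty for every finite $F\ni\omega^\circ$ and $t>0$.

The vectors in $\R^F$ that dominate the risk vector of some estimator form a convex, upward closed set.
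If $B+t$ were not in it, a separating hyperplane would give a prior on $F$ with Bayes risk at least $\E B+t$.
\end{proof}

The next lemma is the matrix relation between information and estimation error.
See \citet[Lemma~4]{reeves2018} and \citet[equations (9) and (10)]{reeves2019}.

\begin{lem}\label{lem:immse}
Let $g=g(\omega)\in\R^N$ and let $O$ be an observation.
For $M\succeq0$ put $Y_M=(O,M^{1/2}g+G)$, $J(M)=I(\omega;Y_M)$ and $\Sigma(M)=\E\Cov(g\mid Y_M)$.
Then $J$ is concave with gradient $\Sigma/2$.
In particular,
\[
J(M')-J(M)\le\tfrac12\tr\big((M'-M)\Sigma(M)\big)\qquad\text{for all }M,M'\succeq0 .
\]
\end{lem}

For finite priors $J$ and $\Sigma$ are continuous, so singular matrices are included.
Observing $Hg+G$ is equivalent to taking $M=H^\top H$.

We say that an observation has \emph{overlap} $c$ if its laws, for all $\omega$, dominate one fixed measure of mass $c$.
Standard Gaussians whose means lie on a segment of length $2\ell$ have overlap $2\Phi(-\ell)$.
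In particular $\theta_i+\tau_1G$ has overlap $c_0$ for $\tau_1\ge1$, and so does $W_i$ for $\epsilon_0\le1/2$.
Below, $\E_S$ averages over a random set $S$ that contains each index independently with probability $p\ge1/2$.

\begin{lem}\label{lem:overlap}
If $Y$ has overlap $c$, then $\mmse(g(\omega)\mid Y)\ge c\Var g(\omega)$ and $\mmse(h(Y)\mid\omega)\ge c\Var h(Y)$ for all square integrable $g,h$.
If $Y_1,\ldots,Y_n$ each have overlap $c$, then
\begin{align}
\sum_i\E_S\mmse(\theta_i\mid Y_{S\setminus i})&\le\frac2c\,\E_S\mmse(\theta_S\mid Y_S),\label{eq:loo}\\
\E_S\mmse(\theta\mid Y_S)&\le\Big(1+\frac{2(1-p)}c\Big)\E_S\mmse(\theta_S\mid Y_S).\label{eq:full}
\end{align}
\end{lem}

\begin{proof}
With probability $c$, independently of $\omega$, the variable $Y$ is drawn from the normalized common measure.
Revealing whether this happened can only lower the error, which gives the first inequality.
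It says that conditional expectation, as an operator from centered functions of $\omega$ to centered functions of $Y$, has squared norm at most $1-c$.
The adjoint has the same norm, which gives the second.

Next, $\E_S\mmse(\theta_S\mid Y_S)=p\sum_i\E_S\mmse(\theta_i\mid Y_i,Y_{S\setminus i})$.
The first inequality, applied conditionally on $Y_{S\setminus i}$, gives \eqref{eq:loo}.
The coordinates outside $S$ contribute $1-p$ times the left side of \eqref{eq:loo}, which gives \eqref{eq:full}.
\end{proof}

\begin{lem}[Missing data]\label{lem:missing}
If $1\le\tau_1<\tau$ and $1-p\le c_0(1-\tau_1^2/\tau^2)$, then
\[
\E_S\mmse(\theta\mid\theta_S+\tau_1G)\le\mmse(\theta\mid\theta+\tau G).
\]
\end{lem}

\begin{proof}
We change one coordinate at a time, conditionally on the observations at the others.
Let $Y=\theta_i+\tau_1G$, $Y'=Y+(\tau^2-\tau_1^2)^{1/2}G$ and $h=\E[\theta\mid Y]$.
Seeing $Y$ with probability $p$ gives error $\mmse(\theta\mid Y)+(1-p)\Var h$.
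Seeing $Y'$ gives error $\mmse(\theta\mid Y)+\mmse(h\mid Y')$.
Given $\omega$, the pair $(Y,Y')$ is Gaussian with correlation $\tau_1/\tau$.
Expanding $h$ in Hermite polynomials and then using Lemma~\ref{lem:overlap},
\[
\mmse(h\mid Y')\ge\mmse(h\mid Y',\omega)\ge(1-\tau_1^2/\tau^2)\mmse(h\mid\omega)\ge(1-p)\Var h.\qedhere
\]
\end{proof}

Finally, for observations $Z,Y_1,\ldots,Y_n$ define
\[
\Psi(p)=\E_SI(\omega;Z\mid Y_S)=I(\omega;Z)-\E_SI(Z;Y_S)\ge0 .
\]
This is a polynomial in $p$, with $-\Psi'(p)=\sum_i\E_SI(Z;Y_i\mid Y_{S\setminus i})$.
By the mean value theorem, for every $\gamma\in(0,1/2]$ there is $p\in[1-\gamma,1]$ such that
\begin{equation}\label{eq:mvt}
\sum_i\E_SI(Z;Y_i\mid Y_{S\setminus i})\le\Psi(1-\gamma)/\gamma .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:surrogate}}

Until the last paragraph of the proof we take $n=1$ and $\epsilon_0\le1/2$.
Let $p_\theta\in\R^\Y$ be the binned law of $N(\theta,1)$ and $\dot p_\theta$ its derivative in $\theta$.
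The law of $W$ is
\[
P_\omega=p_\theta+u,\qquad u=\epsilon(q-p_\theta).
\]
Products, quotients and roots of vectors in $\R^\Y$ are taken entrywise.
Constants in $O_m(\cdot)$ depend on $m,L,\tau,\sigma,\Gamma$, but not on the prior or on $\epsilon_0$.
For fixed $m$, the entries of $P_\omega\ge p_\theta/2$ are bounded away from zero.

\paragraph{Step 1: the bias.}
Let $\bar\psi_\theta(j)=\E[\psi(G)\mid\theta+G\in j]$ for $j\in\Y$.
The function $\psi$ is Lipschitz, and $\psi(\cdot-\theta)$ is constant on each unbounded bin once $m\ge L+k$.
Hence
\[
\ip{\bar\psi_\theta}{\dot p_\theta}=\E\big[G\,\bar\psi_\theta(\text{bin of }\theta+G)\big]\longrightarrow1
\]
as $m\to\infty$, uniformly in $|\theta|\le L$.
For large $m$, the vector $\psi_\theta=\bar\psi_\theta/\ip{\bar\psi_\theta}{\dot p_\theta}$ is continuously differentiable in $\theta$ and satisfies
\begin{equation}\label{eq:psi}
\ip{\psi_\theta}{p_\theta}=0,\qquad\ip{\psi_\theta}{\dot p_\theta}=1,\qquad\ip{\psi_\theta^2}{p_\theta}\le\sigma^2,\qquad\norm{\psi_\theta}_\infty\le\Gamma .
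\end{equation}
Define $b=\ip{\psi_\theta}{u}=\epsilon\ip{\psi_\theta}{q}$.
Then $|b|\le\Gamma\epsilon$.

\paragraph{Step 2: the surrogate.}
Put $g_0=\dot p_\theta/\sqrt{p_\theta}$ and $g_1=\psi_\theta\sqrt{p_\theta}/\sigma$.
Then $|g_0|\le1$, since binning decreases Fisher information.
Also $|g_1|\le1$ and $\ip{g_0}{g_1}=1/\sigma$ by \eqref{eq:psi}.
Let $\beta=(1-\sigma^{-2})^{1/2}$ and $g_2=(g_0-g_1/\sigma)/\beta$.
For $t\in\R$ and $z\in\R^\Y$,
\[
\big(t/\sigma+\ip{g_1}z\big)^2=\ip{g_1}{tg_0+z}^2\le t^2+2t\ip{g_0}z+|z|^2 .
\]
Taking $t=-\ip{g_2}z/\beta$ gives $\ip{g_1}z^2+\ip{g_2}z^2\le|z|^2$.
We may therefore define a unit vector $v$ and a linear map $F_\theta$ by
\[
v=(1/\sigma,\,\beta,\,0),\qquad
F_\theta u=\Big(\ip{g_1}z,\;\ip{g_2}z,\;(\mathrm{Id}-g_1g_1^\top-g_2g_2^\top)^{1/2}z\Big),\qquad z=u/\sqrt{p_\theta}.
\]
For all $u\in\R^\Y$ they satisfy
\begin{equation}\label{eq:gram}
\ip v{F_\theta u}=\ip{\dot p_\theta/p_\theta}u,\qquad|F_\theta u|^2=\ip{1/p_\theta}{u^2}.
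\end{equation}
The matrix square root is $\frac12$-H\"older on positive semidefinite matrices, so $\norm{F_\theta-F_{\theta'}}=O_m(|\theta-\theta'|^{1/2})$.

The first coordinate of $\theta v+F_\theta u$ is $(\theta+b)/\sigma=X/\sigma$.
Let $T(\omega)$ consist of the remaining coordinates, and let
\[
V=\theta v+F_\theta u+G=(X/\sigma,\,T(\omega))+G .
\]
The means of each of $V,V^+,V^-$ lie within $O_m(\epsilon_0)$ of a segment of length at most $2\sqrt2L$.
As $\epsilon_0\downarrow0$, the infimum of the Gaussian densities over this neighborhood increases to the infimum over the segment.
By monotone convergence, \emph{$V$ and $V^\pm$ have overlap $c_0$ for small $\epsilon_0$}.

\paragraph{Step 3: expanding the two informations.}
Fix a prior.
Put $\bar\theta=\E\theta$, $h=\theta-\bar\theta$, $\rho^2=\Var\theta+\E\epsilon^2$, and
\[
\mathcal Q=\E\big[h\ip{\dot p_{\bar\theta}/p_{\bar\theta}}{u}\big]+\tfrac12\E\ip{1/p_{\bar\theta}}{(u-\E u)^2}.
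\]
Let $Y^0=\theta+G$ and let $W^0$ be its bin.
We claim that
\begin{align}
I(\omega;W)&=I(\theta;W^0)+\mathcal Q+O_m(\epsilon_0\rho^2),\label{eq:expW}\\
I(\omega;V)&=I(\theta;Y^0)+\mathcal Q+O_m(\sqrt{\epsilon_0}\,\rho^2),\label{eq:expV}\\
0\le I(\theta;Y^0)-I(\theta;W^0)&\le\tfrac12\big(m^{-2}+2\Phi(L-m)\big)\Var\theta.\label{eq:quant}
\end{align}

For \eqref{eq:expW}, let $H(p)=\ip p{\log p}$ and $\bar p=\E p_\theta$.
Then $I(\omega;W)=\E H(p_\theta+u)-H(\bar p+\E u)$.
The entries of $u$ sum to zero, so Taylor expansion in $u$ gives
\[
I(\omega;W)=I(\theta;W^0)+\E\ip{\log p_\theta-\log\bar p}u+\tfrac12\E\ip{1/p_\theta}{u^2}-\tfrac12\ip{1/\bar p}{(\E u)^2}+O_m(\E\epsilon^3).
\]
Now $\bar p=p_{\bar\theta}+O_m(\Var\theta)$ and $\log p_\theta-\log\bar p=h\,\dot p_{\bar\theta}/p_{\bar\theta}+O_m(h^2+\Var\theta)$.
Substitute these, and replace both denominators by $p_{\bar\theta}$.
The total error is $O_m(\E[\epsilon h^2+\epsilon\Var\theta+\epsilon^2|h|+\epsilon^3])=O_m(\epsilon_0\rho^2)$.

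For \eqref{eq:expV}, put $w=F_\theta u$, $a_\lambda=\theta v+\lambda w$ and $Y_\lambda=a_\lambda+G$ for $\lambda\in[0,1]$.
The observation $Y_0$ is equivalent to $Y^0$, and $Y_1=V$.
The gradient formula of Lemma~\ref{lem:immse} gives
\[
\frac d{d\lambda}I(\omega;Y_\lambda)=\E\ip{a_\lambda-\E a_\lambda}{w-\E w}-\E\ip{a_\lambda-\E a_\lambda}{\E[w\mid Y_\lambda]-\E w}.
\]
We have $\Var a_\lambda=O_m(\rho^2)$ and $I(\omega;Y_\lambda)\le\frac12\Var a_\lambda$.
By Pinsker's inequality,
\[
\Var\E[w\mid Y_\lambda]\le2\max|w|^2\,I(\omega;Y_\lambda)=O_m(\epsilon_0^2\rho^2).
\]
So the last term in the derivative is $O_m(\epsilon_0\rho^2)$.
Integrating over $\lambda$,
\[
I(\omega;V)=I(\theta;Y^0)+\E[h\ip vw]+\tfrac12\Var w+O_m(\epsilon_0\rho^2).
\]
We now replace $w$ by $F_{\bar\theta}u$.
By \eqref{eq:gram}, this changes $\E[h\ip vw]$ by $O_m(\E[\epsilon h^2])$.
Since $\E|w-F_{\bar\theta}u|^2=O_m(\E[\epsilon^2|h|])=O_m(\epsilon_0\rho^2)$, it changes $\Var w$ by $O_m(\sqrt{\epsilon_0}\rho^2)$.
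After the replacement the two terms sum to $\mathcal Q$, again by \eqref{eq:gram}.

The difference in \eqref{eq:quant} is $I(\theta;Y^0\mid W^0)$.
It is at most the expected Kullback--Leibler divergence between the laws of $Y^0$ given $W^0$ under $\theta$ and under $\bar\theta$.
On each bin these laws belong to an exponential family with natural parameter $\theta$.
The divergence is thus at most $h^2/2$ times the largest variance in the family.
That variance is at most $m^{-2}$ on a bounded bin, and at most $1$ for a normal law restricted to a half-line.
This proves \eqref{eq:quant}.

\paragraph{Step 4: conclusion.}
By \eqref{eq:expW}--\eqref{eq:quant}, for $m$ large and $\epsilon_0$ small, every prior satisfies
\[
|I(\omega;W)-I(\omega;V)|\le\frac{\eta c_0}4\left(\Var\theta+\E\epsilon^2\right).
\]
By Lemmas~\ref{lem:immse} and~\ref{lem:overlap}, both $I(\omega;V^+)-I(\omega;V)$ and $I(\omega;V)-I(\omega;V^-)$ are at least
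\[
\frac{\eta c_0}2\Var X\ge\frac{\eta c_0}2\Big(\frac12\Var\theta-\Gamma^2\E\epsilon^2\Big).
\]
Since $\Gamma\ge1$, it follows that
\[
I(\omega;V^-)-\eta\Gamma^2\E\epsilon^2\le I(\omega;W)\le I(\omega;V^+)+\eta\Gamma^2\E\epsilon^2 .
\]

For general $n$, replace $W_i$ by $V_i^\pm$ for one $i\in S$ at a time.
If $O'$ denotes all other current observations, then $I(\omega;O',W_i)=I(\omega;O')+I(\omega_i;W_i\mid O')$, and likewise for $V_i^\pm$.
Apply the last display conditionally on $O'$ and sum over $i$. \qed

\subsection{Proof of Lemma~\ref{lem:bias}}

Let $a=1-\sigma_1/\tau_1$.
It suffices to take $K=a^{-2}$.
Apply Lemma~\ref{lem:immse} to $g=(\theta,b)$, with $O$ the further observations, and with $M,M'$ the matrices of the quadratic forms
\[
M(x,z)=\sigma_1^{-2}|x+z|^2,\qquad M'(x,z)=\tau_1^{-2}|x|^2+a\sigma_1^{-2}|x+z/a|^2 .
\]
Expanding the squares gives
\[
(M-M')(x,z)=a(1-a)\sigma_1^{-2}\left(|x|^2-K|z|^2\right).
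\]
Adding the inequality of Lemma~\ref{lem:immse} to the one with $M$ and $M'$ exchanged gives
$\tr((M-M')\Sigma(M))\le\tr((M-M')\Sigma(M'))$.
That is,
\[
\mmse(\theta\mid Y_M)-K\mmse(b\mid Y_M)\le\mmse(\theta\mid Y_{M'})-K\mmse(b\mid Y_{M'}).
\]
Here $Y_M$ is equivalent to $Y$, and $Y_{M'}$ is equivalent to a collection of observations that includes $\theta+\tau_1G$. \qed

\subsection{Proof of Lemma~\ref{lem:pin}}

Let $\mu$ be the prior and $\nu$ the posterior given $U$.
For a prior $\nu$ put $\mathcal G(\nu)=\Var_\nu\E_\nu[X\mid W]$.
By the law of total variance, the left side of the lemma equals $\E\,\Xi$, where
\[
\Xi=(\E_\nu X-\E_\mu X)^2+\mathcal G(\nu)-\mathcal G(\mu).
\]
Let $d$ be the total variation distance between the laws of $W$ under $\nu$ and $\mu$.
Put $\bar\theta=\E_\mu\theta$, $h=\theta-\bar\theta$ and $\rho^2=(\E_\nu+\E_\mu)[h^2+\epsilon^2]$.
Then $\E d^2\le I(U;W)/2$ by Pinsker's inequality, and $\E\rho^2=2(\Var\theta+\E\epsilon^2)$.
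It suffices to prove, for all pairs of priors,
\begin{equation}\label{eq:xi}
\Xi\le C_\zeta d^2+\zeta\rho^2/2 .
\end{equation}
The constant $C_\zeta$ must not depend on $m$.

\paragraph{Small $\rho$.}
Since $\int|\varphi''|\le1$, Taylor's theorem and \eqref{eq:psi} give $|\ip{\psi_{\bar\theta}}{p_\theta}-h|\le\Gamma h^2$.
Also $\ip{\psi_{\bar\theta}}u=b+O_m(\epsilon|h|)$.
Thus $\ip{\psi_{\bar\theta}}{P_\omega}$ differs from $X-\bar\theta$ by at most $\Gamma h^2+O_m(\epsilon_0|h|)$.
Averaging under $\nu$ and $\mu$,
\[
|\E_\nu X-\E_\mu X|\le2\Gamma d+\Gamma\rho^2+O_m(\epsilon_0\rho).
\]
Next, Bayes' formula gives $\mathcal G(\nu)=\sum_j\Cov_\nu(X,P_\omega(j))^2/\E_\nu P_\omega(j)$.
Here $\Cov_\nu(X,P_\omega(j))=\Cov_\nu(\theta,p_\theta(j))+O_m(\epsilon_0\rho)$ and $P_\omega\ge p_\theta/2$.
By Cauchy--Schwarz,
\[
\mathcal G(\nu)\le4\Var_\nu\theta\cdot\E_\nu\chi^2(p_\theta\,\|\,\E_\nu p_\theta)+O_m(\epsilon_0^2\rho^2).
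\]
Let $\theta'$ be an independent copy of $\theta$ under $\nu$.
By convexity and data processing, the expected $\chi^2$ divergence is at most $\E_\nu[e^{(\theta-\theta')^2}-1]\le2e^{4L^2}\Var_\nu\theta$.
Altogether,
\[
\Xi\le C_1(d^2+\rho^4)+O_m(\epsilon_0^2\rho^2),
\]
where $C_1$ depends only on $L$ and $\Gamma$.
Let $\rho_0^2=\zeta/(4C_1)$.
For small $\epsilon_0$, \eqref{eq:xi} holds with constant $C_1$ whenever $\rho\le\rho_0$.

\paragraph{Large $\rho$.}
We claim that there is $d_0=d_0(\zeta,L,\Gamma)>0$ such that $\Xi\le\zeta\rho_0^2/2$ whenever $\max(d,\epsilon_0,1/m)\le d_0$.
The claim holds for any function $b$ with $|b|\le\Gamma\epsilon$.

If not, there is a sequence of counterexamples with $d,\epsilon_0,1/m\to0$.
Replace $W$ by a uniform point of its bin, or by a fixed interior point if the bin is unbounded.
This is an equivalent observation.
Its law given $\omega$ is within $o(1)$ of $N(\theta,1)$ in total variation, uniformly in $\omega$.
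Along a subsequence, the laws of $\theta$ under $\nu$ and $\mu$ converge weakly.
Since $d\to0$, the two limits have the same convolution with $N(0,1)$, so they are equal.

The quantities $\E\theta$, $\Var\theta$ and $\mmse(\theta\mid\theta+G)$ are weakly continuous in a prior on $[-L,L]$, by Bayes' formula and dominated convergence.
They differ by $o(1)$ from $\E X$, $\Var X$ and $\mmse(X\mid W)$.
Hence $\Xi\to0$, a contradiction.

For $\rho>\rho_0$ the claim proves \eqref{eq:xi} if $d\le d_0$.
If $d>d_0$, then $\Xi\le5(L+\Gamma)^2\le5(L+\Gamma)^2d^2/d_0^2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Write $\kappa=\kappa(\tau)\ge1$.
Choose $\alpha\in(0,1)$ with $(1+\alpha)(1+2\alpha)/(1-\alpha)\le1+\delta$.
By \eqref{eq:hampel} we can choose $\norm\psi_2<\sigma<\tau_1<\tau$, $\Gamma>\norm\psi_\infty$ and $K$ such that
\[
K>\Big(\frac{\tau_1}{\tau_1-\sigma}\Big)^2,\qquad K\Gamma^2\le(1+\alpha)\kappa^2 .
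\]
Set
\[
K'=\frac K{K-1},\qquad\gamma=c_0\min\Big(1-\frac{\tau_1^2}{\tau^2},\frac\alpha2\Big),\qquad\zeta=\frac{\alpha c_0}{4K'} .
\]
Numbers $0<\eta\le s\le1$ will be chosen at the end.
We require $\eta<\sigma^{-2}$ to be small enough that $\sigma_1=(\sigma^{-2}-\eta)^{-1/2}$ satisfies the hypotheses of Lemma~\ref{lem:bias}.
Given $\eta$, we take $m$ large and $\epsilon_0$ small so that Lemmas~\ref{lem:surrogate} and~\ref{lem:pin} hold and $W_i,V_i^-$ have overlap $c_0$.
Below, $C$ depends only on $L,K,\Gamma$.

Fix a prior and let $r=\mmse(\theta\mid\theta+\tau G)$.
We will show that
\begin{equation}\label{eq:goal}
\mmse(\theta\mid W)\le(1+\delta)(r+\kappa^2\cE).
\end{equation}
Since $r\le n\E R_\tau(\A,\theta)$, the theorem then follows from Lemma~\ref{lem:minimax}.

\paragraph{Step 1: the Gaussian side.}
For $S\subset[n]$ define
\[
r_S=\mmse(\theta_S\mid\theta_S+\tau_1G),\qquad D_S(Y)=\mmse(\theta_S\mid Y)-K\mmse(b_S\mid Y).
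\]
Up to scaling, the first coordinates of $V_S^-$ are $X_S+\sigma_1G$.
Suppose $Y$ consists of $V_S^-$ and further observations.
Lemma~\ref{lem:bias} and $\mmse(b_S\mid Y)\le\Gamma^2\cE$ give
\begin{equation}\label{eq:gauss}
D_S(Y)\le r_S,\qquad\mmse(\theta_S\mid Y)+\mmse(X_S\mid Y)\le C(r_S+\cE).
\end{equation}
By Lemma~\ref{lem:missing}, $\E_Sr_S\le r$ for every $p\ge1-\gamma$.

\paragraph{Step 2: transfer to $W$ with side information.}
Let $Z=\sqrt s\,\theta+G$ and $Z'=(Z_{[n]\setminus S},\,\sqrt{Ks}\,b_S+G)$.
We use Lemma~\ref{lem:immse} at $(W_S,Z)$, then Lemma~\ref{lem:surrogate}, then Lemma~\ref{lem:immse} at $(V_S^-,Z')$:
\begin{align*}
\frac s2D_S(W_S,Z)&\le I(\omega;W_S,Z)-I(\omega;W_S,Z')\\
&\le I(\omega;V_S^+,Z)-I(\omega;V_S^-,Z')+2\eta\Gamma^2\cE\\
&\le\frac s2D_S(V_S^-,Z')+\eta\mmse(X_S\mid V_S^-,Z')+2\eta\Gamma^2\cE .
\end{align*}
By \eqref{eq:gauss}, for every $p\ge1-\gamma$,
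\begin{equation}\label{eq:transfer}
\E_SD_S(W_S,Z)\le r+C\frac\eta s(r+\cE).
\end{equation}

\paragraph{Step 3: the side information barely moves the estimate of $X$.}
The same two lemmas give
\begin{align*}
I(\omega;Z\mid W_S)&\le I(\omega;V_S^+,Z)-I(\omega;V_S^-)+2\eta\Gamma^2\cE\\
&\le\frac s2\mmse(\theta\mid V_S^-)+\eta\mmse(X_S\mid V_S^-)+2\eta\Gamma^2\cE .
\end{align*}
Average over $S$ at $p=1-\gamma$, and use \eqref{eq:full}, \eqref{eq:gauss} and $\eta\le s$.
This gives $\Psi(1-\gamma)\le Cs(r+\cE)$, where $\Psi$ is defined with $Y_i=W_i$.
From now on fix the $p$ provided by \eqref{eq:mvt}, and let
\[
\mathfrak m=\E_S\mmse(\theta_S\mid W_S).
\]
For $g=g(\omega)\in\R^n$ define
\[
\Delta_S(g)=\mmse(g_S\mid W_S)-\mmse(g_S\mid W_S,Z)=\E\big|\E[g_S\mid W_S,Z]-\E[g_S\mid W_S]\big|^2 .
\]
Apply Lemma~\ref{lem:pin} to each $i\in S$, conditionally on $W_{S\setminus i}$ and with $U=Z$.
Summing over $i$ and using \eqref{eq:mvt} and \eqref{eq:loo},
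\begin{equation}\label{eq:pinned}
\E_S\Delta_S(X)\le\frac{CC_\zeta s}\gamma(r+\cE)+\zeta\Big(\frac{2\mathfrak m}{c_0}+\cE\Big).
\end{equation}

\paragraph{Step 4: removing the side information.}
The square root of $\Delta_S$ is a seminorm and $\theta=X-b$.
Since $1/K+1/K'=1$, we have $\Delta_S(\theta)\le K\Delta_S(b)+K'\Delta_S(X)$.
Therefore
\begin{align*}
\mmse(\theta_S\mid W_S)&=D_S(W_S,Z)+K\mmse(b_S\mid W_S,Z)+\Delta_S(\theta)\\
&\le D_S(W_S,Z)+K\mmse(b_S\mid W_S)+K'\Delta_S(X)\\
&\le D_S(W_S,Z)+K\Gamma^2\cE+K'\Delta_S(X).
\end{align*}
Choose $s$ with $K'CC_\zeta s/\gamma\le\alpha/4$, and then $\eta$ with $C\eta/s\le\alpha/4$.
These choices do not involve $m$, $\epsilon_0$, $n$ or the prior.
By \eqref{eq:transfer} and \eqref{eq:pinned},
\[
\mathfrak m\le r+K\Gamma^2\cE+\alpha(r+\cE)+\alpha\mathfrak m,
\qquad\text{so}\qquad
\mathfrak m\le\frac{1+2\alpha}{1-\alpha}(r+\kappa^2\cE).
\]
Finally, $\mmse(\theta\mid W)\le\E_S\mmse(\theta\mid W_S)\le(1+\alpha)\mathfrak m$ by \eqref{eq:full}.
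This proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:all}}

Here $\omega_i=(\theta_i,\epsilon_i,Q_i)$, and we work with $Y=y+G$.
All laws of $Y$ are equivalent to Lebesgue measure, so Lemma~\ref{lem:minimax} applies.
Averaging an estimator over the added noise does not increase its risk.
Constants in this proof are absolute.

We first show that for $n=1$ and any further observation $U$,
\begin{equation}\label{eq:median}
\Var\theta\le\Lambda\,I(U;Y)+C_1\left(\mmse(\theta\mid U)+\E\epsilon^2\right),\qquad\Lambda=C_1(1+L)^2 .
\end{equation}
Let $t$ be the median of the marginal law of $Y$.
Since $\frac34\Phi(1/\sqrt2)>\frac12$, we have $|t|\le L+1$.
Let $\nu$ be the posterior given $U$, and put $a=|\E_\nu\theta-t|$ and $v=\Var_\nu\theta$.
Let $d$ be the total variation distance between the law of $Y$ under $\nu$ and its marginal law.
By symmetry we may assume $\E_\nu\theta\ge t$.
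Then
\[
\tfrac12+d\ge\prob_\nu(Y>t)\ge\Phi(a/\sqrt2)-\sqrt v-\E_\nu\epsilon .
\]
If $a\le8$, this gives $a\le C(d+\sqrt v+\E_\nu\epsilon)$.
If $a>\max(8,6\sqrt v)$, Chebyshev's inequality gives $\prob_\nu(Y\le t)\le\frac14+(2+v)/a^2\le\frac13$.
Then $d\ge1/6$, and $a\le2L+1\le12(1+L)d$.
In every case,
\[
a\le C\left((1+L)d+\sqrt v+\E_\nu\epsilon\right).
\]
Now \eqref{eq:median} follows from $\Var\theta\le\E(a^2+v)$ and Pinsker's inequality.

For general $n$, let $\tau^2\ge\Lambda$ and let $Z,Z'$ be two observations of the form $\theta+\tau G$.
Put $r=\mmse(\theta\mid Z)$, $B_i=C_1(\mmse(\theta_i\mid Z)+\E\epsilon_i^2)$ and $B=\sum_iB_i=C_1(r+\cE)$.
For any other observation $O$, applying \eqref{eq:median} conditionally on $O$ gives
\begin{equation}\label{eq:median2}
\mmse(\theta_i\mid O)\le\Lambda\,I(Z;Y_i\mid O)+B_i .
\end{equation}
By data processing and Lemma~\ref{lem:immse},
\[
I(Z;Z_i'\mid O)\le\frac{\mmse(\theta_i\mid O)}{2\tau^2}\le\frac12I(Z;Y_i\mid O)+\frac{B_i}{2\Lambda}.
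\]
The first term on the right is the information gained by seeing $Y_i$ with probability $1/2$.
Replacing the coordinates of $Z'$ one at a time gives $I(Z;Z')\le\E_SI(Z;Y_S)+B/(2\Lambda)$ at $p=1/2$.
Hence
\[
\Psi(1/2)\le I(\omega;Z\mid Z')+\frac B{2\Lambda}\le\frac{r+B}{2\Lambda}.
\]
Take $p$ from \eqref{eq:mvt} with $\gamma=1/2$.
By \eqref{eq:median2},
\[
\mmse(\theta\mid Y)\le\sum_i\E_S\mmse(\theta_i\mid Y_{S\setminus i})\le2\Lambda\Psi(1/2)+B\le r+2B .
\]
Lemma~\ref{lem:minimax} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}

Taking $Q_i=N(\theta_i,1)$ shows that $M_\epsilon\ge M_0$.
Let $\theta^\circ$ be a star center of $\F$.
The map $z\mapsto\theta^\circ+(z-\theta^\circ)/\tau$ sends $\F$ into itself and turns noise level $\tau$ into noise level $1$.
Hence $\inf_\A\sup_{\theta\in\F}R_\tau(\A,\theta)\le\tau^2M_0(\F)$.
The first claim now follows from Theorem~\ref{thm:all}.

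For the second, fix $\delta>0$.
Apply Theorem~\ref{thm:main} at the finitely many levels $\tau_j=(1+\delta)^j$, $1\le j\le J$, where $\kappa(\tau_J)\le(1+\delta)\sqrt{\pi/2}$.
Since $\kappa$ is decreasing and at least $\sqrt{\pi/2}$, the minimum over these levels is within a factor $(1+\delta)^2$ of the infimum over all $\tau>1$.
For the last claim, note that $M_0\le L^2$ forces $\epsilon_n\to0$.
Let $n\to\infty$ and then $\tau\downarrow1$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Choose $\tau'>\tau$ with $\kappa(\tau')>\kappa'$, and let $k=k(\tau')$.
For $h>0$ define the densities
\[
P_\pm(y)=(1-\epsilon)\max\left\{\varphi(y\mp h),\;e^{-2hk}\varphi(y\pm h)\right\},
\]
where $\epsilon=\epsilon(h)$ makes them integrate to one.
Each has the form $(1-\epsilon)N(\pm h,1)+\epsilon Q_\pm$.
As $h\to0$,
\[
\frac\epsilon{1-\epsilon}=\int\varphi(y-h)\big(e^{-2h(y+k)}-1\big)_+dy=(2+o(1))\,h\,\E(-G-k)_+=(1+o(1))\frac h{\kappa(\tau')}.
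\]
By continuity, every small $\epsilon$ arises from some $h=(1+o(1))\kappa(\tau')\epsilon$.

With $P=(P_++P_-)/2$ we have $P_\pm/P=1\pm\tanh(h\clip_ky)$.
So the channel $\pm h\mapsto P_\pm$ has overlap $1-hk$.
For a uniform input its mutual information is
\[
(1+o(1))\frac{h^2}2\E\min(G^2,k^2)=(1+o(1))\frac{h^2}{2\tau'^2}.
\]
The channel $\pm h\mapsto N(\pm h,\tau^2)$ has mutual information $(1+o(1))h^2/(2\tau^2)$, by Lemma~\ref{lem:immse}.
Fix $\epsilon$ so small that $h\le L$, that $(1-hk)h^2>(\kappa'\epsilon)^2$, and that some number $\varrho$ lies strictly between the two informations.

Draw a list of $\lceil e^{\varrho n}\rceil$ independent uniform words from $\{\pm h\}^n$, and let $\theta$ be a uniformly chosen entry.
We use two standard facts about random lists of size $e^{(\varrho+o(1))n}$ sent through a memoryless channel.
\begin{enumerate}
\item If $\varrho$ is below the mutual information, the expected error probability of maximum likelihood decoding tends to zero \citep{cover2006}.
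\item If $\varrho$ is above it, the expected total variation distance between the output law and the output law of a uniform word of $\{\pm h\}^n$ tends to zero \citep{wyner1975,han1993}.
\end{enumerate}
The first fact applies to the Gaussian channel and the second to $P_\pm$.

Fix $i$ and condition on the $i$th letters of all words.
With probability tending to one, each sign occurs in a fraction $1/2+o(1)$ of them.
The other letters then form two random lists of words of length $n-1$, each of size $e^{(\varrho+o(1))n}$.
By the second fact, the law of $y_{-i}$ given either value of $\theta_i$ is within $o(1)$ of $P^{\otimes(n-1)}$, in expectation over the list.
Thus $\mmse(\theta_i\mid y_{-i})$, which is at most $h^2$, has expectation $h^2-o(1)$.
By symmetry this expectation is the same for all $i$.

By Markov's inequality there are lists for which the Gaussian decoding error is $o(1)$ and $n^{-1}\sum_i\mmse(\theta_i\mid y_{-i})\to h^2$.
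For these lists Lemma~\ref{lem:overlap} gives
\[
n^{-1}\mmse(\theta\mid y)\ge(1-hk)h^2-o(1).
\]
Let $\A_n$ be the decoder.
Let $\F_n$ consist of the words whose own error probability is at most the square root of the average one.
Then $\max_{\F_n}R_\tau(\A_n,\theta)\to0$.
The set $\F_n$ has prior mass $1-o(1)$, and estimators may be assumed to take values in $[-h,h]^n$.
Therefore $M_\epsilon(\F_n)\ge(1-hk)h^2-o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

The function $(1-\epsilon)\max\{\varphi(y-\epsilon),\varphi(y+\epsilon)\}$ has integral $2(1-\epsilon)\Phi(\epsilon)\le1$.
Any probability law $P_0$ that dominates it is an $\epsilon$-contamination of both $N(\epsilon,1)$ and $N(-\epsilon,1)$.
In particular, two parameters that differ by $2\epsilon$ in every coordinate can produce the same law for $y$, and every estimator then has risk at least $\epsilon^2$ at one of them.

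Let $a\in\{\pm L/2\}^n$ and $s\in\{\pm1\}^n$ be independent and uniform.
Let $\theta=a+\epsilon s$, and let the $y_i-a_i$ be independent draws from $P_0$.
Then $y$ follows \eqref{eq:model}, and $(a,y)$ is independent of $s$.
Define
\[
\A(z)=\begin{cases}\theta&\text{if }|z-a|\le(2\tau+1)\sqrt n\ \text{ and }\ \ip{z-a}s\ge\epsilon n/2,\\0&\text{otherwise,}\end{cases}
\]
and put $c=\epsilon^2/(16(2\tau+1)^2)$.
Gaussian tail bounds give $R_\tau(\A,\theta)\le L^2(e^{-n/2}+e^{-\epsilon^2n/(8\tau^2)})$, which is at most $e^{-cn}$ for large $n$.

Run the procedure with every evaluation answered by $0$.
Its query points are then independent of $s$ given $a$.
By Hoeffding's inequality, each of them satisfies $\A(z)\ne0$ with probability at most $e^{-2cn}$.
So this run agrees with the true run except with probability $e^{-cn}$.

The output of this run depends only on $y$ and on internal randomness.
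The channel $a_i\mapsto y_i$ has overlap $c_0$, so the average risk of the run is at least $n^{-1}\mmse(a\mid y)\ge c_0L^2/4$.
We may assume that outputs lie in $[-L,L]^n$.
The true run then has average risk at least $c_0L^2/4-4L^2e^{-cn}$, which exceeds $c_0L^2/8$ for large $n$.
Some choice of $(a,s)$ attains at least this average. \qed

\end{document}
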